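# Learning a Data Grid from Fewer Instances than Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a data grid model, each numerical input variable is cut into at most $S$ intervals, and the class distribution is constant on each cell of the product. We determine how many instances are needed to learn the discretization of such a model when nothing is assumed about the distribution of the inputs. For a pair of variables, a fixed number of classes and a fixed small information loss, the answer is $\Theta(S^{13/7})$, whereas prediction requires $\Omega(S^2)$. A polynomial time algorithm reaches this sample size with $2S$ intervals per variable, and the lower bound also covers grids of that size. We obtain the minimax information loss for large $S$ and every sample size $N$, up to a factor $\log^{5/2}N$. It is $S^{15/8}/N$ when $N\ge S^2$. The required sample size falls to $\Theta(S^{3/2})$ for noise-free models and rises to $\Theta(S^2/\log S)$ when the model assumption is removed. These results extend to any fixed number of variables. Finally, the exact optimum of the bivariate MODL criterion can still fail with a number of instances proportional to $S^2$.

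## 1 Introduction

Supervised discretization replaces each numerical variable by a few intervals while preserving the information about the class. When variables interact, they must be discretized jointly. Boullé [Bou08] does this with *data grids*, which are products of univariate partitions, and selects a grid with the Bayesian MODL criterion. The model describes only the class distribution in each cell and leaves the input distribution free.

### 1.1 Discretization and prediction

A grid with $S$ intervals on each of $d$ variables has $S^d$ cells. Predicting the class takes $\Omega(S^d)$ instances even if the grid is known, by the usual VC bound [EHKV89]. Data preparation asks only for the cuts, and there are fewer than $dS$ of them. The cell masses and class probabilities are then nuisance parameters. The question is how much these parameters cost when they need not be learned.

### 1.2 The chessboard experiment

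In [Bou08, Chapter 1, Section 5.2], noise-free chessboards with $S=8,32,128,512$ are found from about $250$, $2000$, $16000$ and $150000$ instances. The last figure is about half an instance per cell, and all four lie between $11\,S^{3/2}$ and $13\,S^{3/2}$. The experiment suggests that a grid can be learned while most of its cells are empty. It does not tell whether this survives noisy classes and irregular inputs, or what the best possible sample size is.

### 1.3 Our contribution

We answer these questions for numerical variables, with $d\ge2$ and the number of classes fixed. The table gives the necessary and sufficient sample size for finding $S$ intervals per variable whose information is within a fixed small $\varepsilon$ of the best such grid. The input distribution is arbitrary in every row.

| Assumption on the class | Two variables | $d$ variables |
|---|---|---|
| Noise-free data grid model | $\Theta(S^{3/2})$ | $\Theta(S^{(d+1)/2})$ |
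| **Data grid model** | $\Theta(S^{13/7})$ | $\Theta(S^{(6d+1)/7})$ |
| None | $\Theta(S^2/\log S)$ | $\Theta(S^d/\log S)$ |

The middle row is the main result. We attain it in polynomial time if $dS$ intervals per variable are allowed. We also determine the minimax loss at every sample size, up to logarithms, with an exponential time procedure that is not told $S$.

Here is a heuristic reading of the exponent $13/7$. Put $\lambda=N/S^2$. With unknown masses and class probabilities, it takes four instances in a cell to show that it is not homogeneous. A column contains about $S\lambda^4$ such groups. It may also contain $S\lambda$ heavier, uninformative cells, which produce noise of order $\sqrt{S\lambda}$. The two balance at $\lambda=S^{-1/7}$.

Section 2 states the results. Section 3 introduces a criterion for sparse grids, and Section 4 optimizes it. Section 5 treats all sample sizes. Section 6 proves the lower bounds. Section 7 completes the table and examines MODL.

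### 1.4 Related work

Separating a given finite set of labelled points by few axis-parallel lines is APX-hard and has a 2-approximation [CDKW05]. See [KT26] for recent exact algorithms. Our rounding step comes from [GIK02, CDKW05]. These works do not address noise or generalization. Partition recovery from noisy data is studied in [MYR21], where every site of a lattice is observed.

The closest statistical work is that of Canonne, Diakonikolas, Kane and Stewart [CDKS18]. They test the conditional independence of two binary variables given $K$ *known* strata, and find the exponents $K^{6/7}$ and $K^{7/8}$. The use of four instances, the laws matching three moments, and the masking by heavy cells are theirs. Testing in conditional mutual information is studied in [SST25]. Here the strata are unknown and must be chosen among exponentially many grids. Repeating a test often enough to cover them all costs a factor $S$, which gives more than $S^2$ instances for a pair of variables and no efficient algorithm. That direct concentration can beat repetition is known for other testing problems [DGK+21].

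Estimating the attainable accuracy with too few data to predict is the subject of [KV18]. The last row of the table relies on methods of entropy estimation [VV11, WY16, ADOS16].

## 2 The discretization problem

### 2.1 Data grid models

**Notations.**

- $X\in\mathbb R^d$: input variables, with $d\ge2$,
- $Y\in\{1,\dots,J\}$: class, with $J\ge 2$,
- $P$: distribution of $(X,Y)$, with $P(B)$ short for $P(X\in B)$,
- $N$: number of independent instances drawn from $P$,
- $\eta(x)$, $\eta_B$: vectors of class probabilities given $X=x$ and given $X\in B$,
- $c,C$: positive constants, which may change from line to line and depend only on $d$ and $J$ unless stated otherwise.

Logarithms are natural and $\|\cdot\|$ is the Euclidean norm.

**Definition 1.** *A grid $G$ is a product of $d$ partitions of $\mathbb R$ into intervals. Its size $|G|$ is the largest number of intervals on an axis. Its information loss is*
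$$\mathcal L(G)=H(Y\mid \text{cell of }X)-H(Y\mid X).$$
*The class $\mathcal P_S$ of data grid models consists of all $P$ such that $\mathcal L(G^*)=0$ for some grid $G^*$ of size at most $S$. The model is noise-free if $Y$ is a function of the cell of $G^*$.*

Thus $P\in\mathcal P_S$ means that $\eta$ is almost surely constant on each cell of $G^*$. We use the standard identity
$$\mathcal L(G)=\min_q\ \mathbb E\,\mathrm{KL}(\eta(X)\,\|\,q(X)),\tag{1}$$
where $q$ ranges over the predictors that are constant on each cell. In particular, refining a grid cannot increase its loss.

The constraint on the size is essential. A sufficiently fine equal-frequency grid has small loss, but the factor by which its size exceeds $S$ grows as the target loss decreases.

### 2.2 Main results

**Theorem 1.** *Let $0<\varepsilon\le1/2$, $P\in\mathcal P_S$ and $N\ge\varepsilon^{-C}S^{(6d+1)/7}$. Given $S$, $\varepsilon$ and the sample, with probability at least $0.9$:*

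*(i) an exhaustive search returns a grid of size at most $S$ and loss at most $\varepsilon$;*

*(ii) an algorithm running in time polynomial in $N$ returns a grid of size at most $dS$ and loss at most $\varepsilon$.*

Define
$$r(N,S)=\frac{S^{(6d+1)/8}\,\min(N,S^d)^{1/8}}{N}.$$

**Theorem 2.** *(i) There is a procedure, not given $S$, with the following guarantee for all $S$, all $N\ge2$ and all $P\in\mathcal P_S$. With probability at least $0.9$, it returns a grid of size at most $S$ and loss at most $C\,r(N,S)\log^{5/2}N$.*

*(ii) For every $\kappa\ge1$ there are $c_\kappa>0$ and $S_\kappa$ such that the following holds for all $S\ge S_\kappa$ and $N\ge1$. For every procedure there is a $P\in\mathcal P_S$ for which, with probability at least $3/4$, the returned grid has size greater than $\kappa S$ or loss at least $c_\kappa\min(1,r(N,S))$.*

We have $r(N,S)\ge1$ when $N\le S^{(6d+1)/7}$. Hence both parts of Theorem 1 have the optimal order in $S$ for every sufficiently small fixed $\varepsilon$.

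**Theorem 3.** *Fix a sufficiently small $\varepsilon>0$ and let $S\to\infty$. Consider the number of instances needed to return, with probability $0.9$, a grid of size at most $S$ and loss at most $\inf_{|G|\le S}\mathcal L(G)+\varepsilon$. It is:*

*(i) $\Theta(S^{(d+1)/2})$ over the noise-free models in $\mathcal P_S$;*

*(ii) $\Theta(S^d/\log S)$ over all distributions.*

**Theorem 4.** *Let $d=J=2$. There is an $\varepsilon_0>0$ such that, whenever $CS\le N\le cS^2$, some $P\in\mathcal P_S$ has the following property. With probability at least $0.9$, every grid minimizing the MODL criterion has loss at least $\varepsilon_0$.*

### 2.3 Reduction to a lattice

Set aside $M$ instances. On each axis, their values divide $\mathbb R$ into at most $2M+1$ *bins*, which are alternately open *gaps* and single points. An *atom* is a product of bins. A *lattice grid* is a grid whose intervals are unions of bins.

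A *marking* is a set of gaps. It defines a lattice grid by cutting at the right end of each marked gap, or at the left end for the last gap of an axis. Distinct gaps give distinct cuts, and each interval contains at most two marked gaps.

Any grid $G$ defines a marking: for each of its cuts, mark the gap that separates the set-aside values below the cut from those above it. Let $G^\circ$ be the resulting lattice grid. Let $U_G$ be the set of points with a coordinate in a marked gap.

**Lemma 1.** *We have $|G^\circ|\le|G|$, and the two grids induce the same partition outside $U_G$. With $u=P(U_G)$,*
$$\mathcal L(G^\circ)\le\mathcal L(G)+u\log(eJ/u).$$

*Proof.* A cut and its replacement separate the bins on the left of their gap from those on the right. This gives the first two claims. Conditioning on the indicator of $U_G$ lowers a conditional entropy by at most $u\log(e/u)$. After this conditioning, the conditional entropies of the two grids differ by at most $u\log J$. □

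Except in Section 5, we fix a rational $0<\delta\le1/3$ and take $M=\lceil CS/\delta^2\rceil$. Unions of $k$ intervals have VC dimension $2k$, so the expected uniform deviation of their empirical masses is at most $C\sqrt{k/M}$ [DL01]. Hence the following event has probability at least $0.99$.

**(E)** On each axis, every union of at most $4dS$ intervals has probability within $\delta$ of its frequency among the $M$ instances.

We condition on the lattice throughout.

## 3 An evaluation criterion for sparse grids

### 3.1 Definition of the criterion

Assume $N\ge2M$, and let $n=N-M$ be the number of remaining instances. Group the bins of each axis into consecutive *strips* of
$$L=\lceil(2M+1)/(\delta S)\rceil\le C\delta^{-3}$$
bins, the last strip being possibly shorter. There are at most $\delta S$ boundaries between strips on each axis.

A *link* is an ordered pair of bins, possibly equal, in the same strip. Its *span* consists of these bins and all those between them. A tuple $e=(e_1,\dots,e_d)$ of links, one per axis, defines two atoms $a,a'$: the product of the first bins and the product of the second bins.

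Write the classes as unit vectors of $\mathbb R^J$. Let $m$ be the smaller of the numbers of instances in $a$ and in $a'$. If $a\ne a'$ and $m\ge2$, put
$$Z_e=m\cdot\operatorname{average}\,\langle Y_i-Y_{i'},\,Y_j-Y_{j'}\rangle,$$
where the average is over instances $i\ne j$ in $a$ and $i'\ne j'$ in $a'$. Otherwise put $Z_e=0$. Conditioning on the atom of each instance gives
$$D_e:=\mathbb EZ_e=\mathbb E[m\mathbf 1_{m\ge2}]\,\|\eta_a-\eta_{a'}\|^2\ \ge 0 .$$

**Definition 2.** *A tuple is open for a marking if none of its spans contains a marked gap. The criterion of the marking is $\sum_{e\text{ open}}Z_e$. Its defect is $\sum_{e\text{ open}}D_e$.*

The marking of $G^*$, called the *true marking*, has defect zero. Indeed, the two atoms of an open tuple then lie in one cell of $G^*$.

### 3.2 Signal and noise

**Lemma 2.** *If $\mu=n\min(P(a),P(a'))$, then $D_e\ge c\min(\mu,\mu^4)\,\|\eta_a-\eta_{a'}\|^2$.*

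*Proof.* If $\mu\ge16$, Chebyshev's inequality gives $m\ge\mu/2$ with probability at least $1/2$. If $\mu<16$, take four disjoint groups of $\lfloor n/4\rfloor$ instances. With probability at least $(1-e^{-\mu/8})^4\ge c\mu^4$, the first two groups each meet $a$ and the last two each meet $a'$. □

**Lemma 3.** *Let $\tau=\lceil CL^d\sqrt{NML}\,\rceil$. With probability at least $0.99$,*
$$\Big|\sum_e(Z_e-D_e)\prod_{k=1}^du_k(e_k)\Big|\le\tau\tag{2}$$
*simultaneously for all functions $u_1,\dots,u_d$ from links to $[-1,1]$.*

*Proof.* Each inner product lies in $[-2,2]$. Add an instance to an atom that contains $n_a$ instances. If $m\ge2$ already, the average changes by at most $8/(n_a+1)$ and $m$ changes by at most one, so $Z_e$ changes by at most $10$. If $m<2$, it changes by at most $4$.

An atom occurs in at most $2L^d$ tuples. Replacing one instance therefore changes the sum in (2) by at most $40L^d$. By multilinearity, it suffices to consider the at most $2^{d(2M+1)L}$ choices of functions with values $\pm1$. McDiarmid's inequality and a union bound conclude. □

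### 3.3 From a marking to a grid

**Proposition 1.** *Assume (E), $P\in\mathcal P_S$ and $N\ge\delta^{-C}S^{(6d+1)/7}$. Let $s\in\{S,dS\}$. Suppose a marking has at most $(1+2\delta)(s-1)$ gaps per axis and defect at most $\tau'=(dL+3)\tau/\delta$. Then a grid of size at most $s$ and loss at most $C\sqrt\delta$ can be computed from it in polynomial time.*

*Proof.* Take the cuts of the marking together with the strip boundaries. An axis then has $s'\le s+3\delta s$ intervals. If $s'>s$, discard the $s'-s$ intervals containing the fewest set-aside instances. Together they contain a fraction at most $3\delta$ of these instances. Attach each run of discarded intervals to an adjacent retained interval. This defines the output grid.

Let $U$ be the set of points having a coordinate in a discarded interval, in a marked gap, or in a gap of the true marking. Gaps contain no set-aside instance, so (E) gives $P(U)\le4d\delta$.

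Call an atom *clean* if it has positive probability and lies outside $U$. The function $\eta$ is constant on each clean atom. Two clean atoms in the same output cell define an open tuple. Indeed, on each axis their bins lie in one retained interval, so no strip boundary or marked gap lies between them.

In each cell, choose a clean atom of largest probability and let $q$ be its class distribution. If there is none, choose $q$ arbitrarily. For each clean atom $a$, put
$$t_a=\tfrac12\,nP(a)\,\|\eta_a-q\|^2 .$$
Pair $a$ with the chosen atom of its cell. These pairs give distinct open tuples. Since $\|\eta_a-q\|^2\le2$, Lemma 2 yields
$$\sum_a\min(t_a,t_a^4)\le C\tau' .$$
There are at most $(2M+1)^d$ atoms. Hölder's inequality, applied to the terms with $t_a\le1$, gives
$$\frac1n\sum_at_a\le\frac{C\tau'+CM^{3d/4}\tau'^{1/4}}{N}
\le\delta^{-C'}\left[\Big(\frac SN\Big)^{1/2}+\Big(\frac{S^{6d+1}}{N^7}\Big)^{1/8}\right].$$
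Here $C'$ depends only on $d$ and $J$. If the exponent in the assumption on $N$ is large enough, the right side is at most $\delta$. Hence
$$\mathbb E\|\eta(X)-q(X)\|^2\le2P(U)+2\delta\le C\delta .$$

Finally, mix $q$ with the uniform distribution, giving the latter weight $\gamma=\sqrt\delta$. Call the result $\tilde q$. Bounding the KL divergence by the chi-square divergence gives
$$\mathrm{KL}(\eta\|\tilde q)\le(2J/\gamma)\,(\|\eta-q\|^2+\gamma^2).$$
By (1), the loss is at most $C\sqrt\delta$. □

*Proof of Theorem 1(i).* Take $\delta$ of order $c\varepsilon^2$. Minimize the criterion over the markings with at most $S-1$ gaps per axis. The indicator of being open is a product over the axes, so (2) applies. The true marking has criterion at most $\tau$, and the minimizer therefore has defect at most $2\tau$. Apply Proposition 1 with $s=S$. □

## 4 Optimization algorithm

If the weights $D_e$ were known, we would have a covering problem with a natural linear relaxation. The observed weights $Z_e$ have both signs, so the corresponding empirical relaxation is not convex. Nor can the weights be estimated one by one, since most atoms are empty.

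However, (2) is strong enough to produce hyperplanes that separate a bad fractional marking from the true one. We use them in the relaxation method of Motzkin and Schoenberg [MS54]. Since (2) is uniform, the same sample serves at every step.

Let $\mathcal X$ be the set of vectors $x$, indexed by the gaps, with entries in $[0,1]$ and sum at most $S-1$ on each axis. For a link $e_k$, let $x(e_k)\in[0,L]$ be the sum of $x$ over the gaps in its span. Put
$$\theta=\frac{1-\delta}{d},\qquad u_x(e)=\prod_{k=1}^d\mathbf 1[x(e_k)<\theta],\qquad B=2dL^{d+1}N .$$

**Algorithm 1** Search for a marking with small defect

**Require:** the weights $Z_e$ and the parameters $S,\delta,\tau$
**Ensure:** a marking

1. $x\leftarrow0$
2. **while** $\sum_eZ_eu_x(e)>(dL+2)\tau/\delta$, for at most $dSB^2$ iterations, **do**
   - for each axis $k$ and each gap $b$ on it, set $g_b\leftarrow\sum_eZ_eu_x(e)\,\mathbf 1[b\in\operatorname{span}(e_k)]$
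   - $x\leftarrow$ Euclidean projection of $x+g/B^2$ on $\mathcal X$
3. Scan each axis from left to right. Mark a gap whenever the running sum of $x$ reaches or passes a new positive multiple of $\theta$.

**Proposition 2.** *Assume (2) and $P\in\mathcal P_S$. Algorithm 1 returns a marking with at most $(1+2\delta)(dS-1)$ gaps per axis and defect at most $\tau'$.*

*Proof.* Let $x^*\in\mathcal X$ be the indicator of the true marking. At any iteration,
$$\langle g,x^*-x\rangle=\sum_{k=1}^d\sum_eZ_e\,u_x(e)\,\big(x^*(e_k)-x(e_k)\big).$$
For fixed $k$, the coefficient of $Z_e$ is $L$ times a product allowed in (2). Replacing $Z$ by $D$ therefore changes the right side by at most $dL\tau$.

If $D_e>0$, then $e$ is not open for the true marking, so $\sum_kx^*(e_k)\ge1$. If $u_x(e)=1$, then $\sum_kx(e_k)<1-\delta$. Since all $D_e$ are nonnegative,
$$\langle g,x^*-x\rangle\ge\delta\sum_eD_eu_x(e)-dL\tau\ge(dL+2)\tau-\delta\tau-dL\tau\ge1 .$$
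The second inequality uses the loop condition and (2).

We have $\sum_e|Z_e|\le2L^dN$, and hence $\|g\|\le B$. Projection on $\mathcal X$ does not increase the distance to $x^*$. Each iteration thus decreases $\|x-x^*\|^2$ by at least $2/B^2-1/B^2=1/B^2$. Its initial value is less than $dS$. The loop therefore ends because its condition fails, and at that point $\sum_eD_eu_x(e)\le\tau'$.

Step 3 marks at most $(S-1)/\theta\le(1+2\delta)(dS-1)$ gaps per axis. A span without a marked gap has $x(e_k)<\theta$. Every open tuple thus has $u_x(e)=1$, and the defect is at most $\tau'$. □

*Proof of Theorem 1(ii).* Take $\delta$ of order $c\varepsilon^2$ and combine Propositions 1 and 2 with $s=dS$.

The numbers of tuples and of iterations are polynomial in $N$. On each axis, the projection subtracts a common number and clips to $[0,1]$, and this number is found by sorting. Each projection multiplies a common denominator by at most $(M+1)^d$, so the bit lengths also remain polynomial. □

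## 5 Optimal loss for any sample size

This section proves Theorem 2(i). We now compare pairs of grids, so that only $O(S^d)$ bounded statistics are involved, however large the sample is.

We may assume that $N$ exceeds a constant, since otherwise the one-cell grid meets the bound. Put $\Lambda=\log N$ and $n=\lfloor N/5\rfloor$. Build the lattice from $n$ instances, so that each axis has at most $N$ bins. By the quantile transform and the usual bound on uniform spacings, with probability at least $0.99$ every gap has marginal probability at most $C\Lambda/N$. We assume this.

From the other instances, draw two independent samples with sizes distributed as $\mathrm{Poisson}(n)$. The instances suffice except with probability $e^{-cN}$. Write $\mu(B)=nP(B)$ and $\mu(B,j)=nP(X\in B,Y=j)$.

### 5.1 Evaluation of one split

A *split* $v=(B,B')$ divides a lattice box into two lattice boxes. Its information is
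$$I_v=\min_q\ \big[P(B)\,\mathrm{KL}(\eta_B\|q)+P(B')\,\mathrm{KL}(\eta_{B'}\|q)\big].$$
Let $\sigma_v$ be the second singular value of the $2\times J$ matrix with rows $(\sqrt{\mu(B,j)})_j$ and $(\sqrt{\mu(B',j)})_j$. Let $\hat\sigma_v$ be the same quantity computed from the counts of the first Poisson sample.

In that sample, let $m$ be the smaller of the two box counts, and keep the first $m$ instances of each box. Let $A_{vj}$ be the sign of the difference between their numbers of instances of class $j$, with $\operatorname{sign}0=0$. This is the sign of McNemar's statistic [McN47]. Define $A'_{vj}$ in the same way from the second sample, and put
$$T_v=\sum_jA_{vj}A'_{vj}.$$
Then $|T_v|\le J$ and $\mathbb ET_v=\sum_j(\mathbb EA_{vj})^2$.

**Lemma 4.** *Every split satisfies*
$$nI_v\le C\Lambda\sigma_v^2+2P(B\cup B'),\qquad \mathbb ET_v\ge c\min(1,\sigma_v^2)^4 .$$

*Proof.* Both claims are trivial if one box has probability zero. Otherwise, assume $\mu:=\mu(B)\le\mu(B')$. Put $p=\eta_B$, $p'=\eta_{B'}$ and $h^2=h^2(p,p')=\sum_j(\sqrt{p_j}-\sqrt{p'_j})^2$.

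The Gram matrix of the two rows has determinant $\mu(B)\mu(B')\,(1-(1-h^2/2)^2)$. Its largest eigenvalue lies between $\mu(B')$ and $2\mu(B')$. Hence
$$\mu h^2/4\le\sigma_v^2\le\mu h^2.\tag{3}$$

For the first claim, take $q=(1-1/N)p'+p/N$. Then $\mathrm{KL}(p'\|q)\le2/N$ and $p_j/q_j\le N$. For $0\le t\le N$ we have the elementary inequality
$$t\log t-t+1\le(2+\log N)(\sqrt t-1)^2,$$
as used in [BM98]. It gives $\mathrm{KL}(p\|q)\le(2+\Lambda)h^2(p,q)$. By convexity, $h^2(p,q)\le h^2$. Now apply (3).

For the second claim, choose $j$ with $(\sqrt{p_j}-\sqrt{p'_j})^2\ge h^2/J$. Put $\alpha=p_j(1-p'_j)$ and $\beta=p'_j(1-p_j)$. We may assume $h>0$ and, after a change of sign, $\alpha>\beta$. Then
$$(\sqrt\alpha-\sqrt\beta)^2\ge\frac{(\alpha-\beta)^2}{2(\alpha+\beta)}\ge\frac{(p_j-p'_j)^2}{2(p_j+p'_j)}\ge\frac{h^2}{2J}.$$

Given $m$, the variable $A_{vj}$ is the sign of a sum of $m$ independent variables, equal to $1$, $-1$, $0$ with probabilities $\alpha$, $\beta$, $1-\alpha-\beta$. This sign is the likelihood ratio test between their joint law and its mirror image. So $\mathbb E[A_{vj}\mid m]$ equals the total variation distance between these two laws. It is at least one minus their Hellinger affinity:
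$$\mathbb E[A_{vj}\mid m]\ge1-\big(1-(\sqrt\alpha-\sqrt\beta)^2\big)^m\ge1-e^{-mh^2/(2J)} .$$

The two box counts are independent Poisson variables. Thus $m\ge\max(1,\mu/2)$ with probability at least $c\min(1,\mu)^2$. Since $h^2\le2$,
$$\mathbb EA_{vj}\ge c\min(1,\mu)^2\min\big(1,\max(1,\mu)h^2\big)\ge c\min(1,\mu h^2)^2 .$$
Square this bound and apply (3). □

### 5.2 Comparison of two grids

Let $G,G'$ be lattice grids and let $s=\max(|G|,|G'|)\le N$. Divide each cell of $G$ recursively. At each step, use the first axis on which cuts of $G'$ cross the current box, and split at a median such cut. Denote the resulting set of splits by $V(G,G')$.

There are at most $(2s)^d$ splits, arranged in at most $C\Lambda$ levels. The splits of one level divide disjoint boxes. The leaves form the common refinement of $G$ and $G'$, so the chain rule for entropy gives
$$\mathcal L(G)\le\mathcal L(G')+\sum_{v\in V(G,G')}I_v.\tag{4}$$

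Put $w(s)=\sqrt{s\min(N,s^d)}$. This function is increasing, and $w(s)\ge s$ for $s\le N$.

**Lemma 5.** *With probability at least $0.99$, all splits and all pairs of lattice grids satisfy*
$$|\hat\sigma_v-\sigma_v|\le C\sqrt\Lambda,\qquad\Big|\sum_{v\in V(G,G')}(T_v-\mathbb ET_v)\Big|\le C\Lambda^2w(s).$$

*Proof.* For a Poisson variable $\xi$ of mean $\mu$, the Chernoff bound gives $\Pr(|\sqrt\xi-\sqrt\mu|\ge t)\le2e^{-t^2}$. There are at most $N^{2d}$ lattice boxes, and singular values are 1-Lipschitz in the Frobenius norm. This proves the first bound.

Within one level, the $T_v$ are independent and bounded. Their variances are at most $J^2\min(1,\mu(B))$, and so sum to at most $C\min(N,s^d)$. By Bernstein's inequality, the deviation of the level exceeds $C(w(s)\sqrt\Lambda+s\Lambda)$ with probability at most $N^{-(2d+4)s}$. There are at most $N^{2ds}$ pairs of grids for a given $s$. Take a union bound over $s$, the pairs and the levels, and add the deviations of the levels. □

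### 5.3 Selection of the grid

**Algorithm 2** Selection without knowledge of $S$

**Require:** the lattice, the two Poisson samples, and large enough constants $C_1,C_2$
**Ensure:** a grid $\hat G$

1. Accept a lattice grid $G$ if, for every lattice grid $G'$,
$$\max_{v\in V(G,G')}\hat\sigma_v\le C_1\sqrt\Lambda\quad\text{and}\quad\sum_{v\in V(G,G')}T_v\le C_2\Lambda^2\,w(\max(|G|,|G'|)).$$
2. Return an accepted grid of smallest size, or the one-cell grid if none is accepted.

*Proof of Theorem 2(i).* Assume the conclusions of Lemma 5. Let $G^\circ$ and $U$ be obtained from $G^*$ by Lemma 1. Our bound on the gaps gives $\mu(U)\le C|G^\circ|\Lambda$. It also gives $\mu(U\cap F)\le C\Lambda$ for each cell $F$ of $G^\circ$. On $F\setminus U$, the function $\eta$ is constant.

We first show that $G^\circ$ is accepted. Consider a split inside $F$. If $U$ is removed from both boxes, the matrix defining $\sigma_v$ has rank at most one. This removal changes the matrix by at most $\sqrt{\mu(U\cap F)}$ in Frobenius norm. Thus $\sigma_v\le C\sqrt\Lambda$.

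Next, condition on the input values of the first sample. If none falls in $U\cap(B\cup B')$, then $A_{vj}$ is symmetric. Hence $|\mathbb EA_{vj}|\le\min(1,\mu(U\cap(B\cup B')))$. Summing level by level,
$$\sum_{v\in V(G^\circ,G')}\mathbb ET_v\le C\Lambda\,\mu(U)\le C\Lambda^2w(|G^\circ|).$$
By Lemma 5, $G^\circ$ is accepted. It follows that $|\hat G|\le|G^\circ|\le S$.

Now use the acceptance of $\hat G$ against $G'=G^\circ$. By Lemmas 4 and 5, the splits of $V(\hat G,G^\circ)$ satisfy
$$\sigma_v^2\le C\Lambda,\qquad\sum_v\min(1,\sigma_v^2)^4\le C\Lambda^2w(S).$$
Hölder's inequality gives
$$\sum_v\sigma_v^2\le C\Lambda\sum_v\min(1,\sigma_v^2)\le C\Lambda^{3/2}S^{3d/4}w(S)^{1/4}=C\Lambda^{3/2}N\,r(N,S).$$
Lemma 1 gives $n\mathcal L(G^\circ)\le CS\Lambda^2$. By (4) and Lemma 4,
$$n\mathcal L(\hat G)\le CS\Lambda^2+C\Lambda^{5/2}N\,r(N,S)+C\Lambda .$$
Since $S\le N\,r(N,S)$, the theorem follows. □

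## 6 Lower bounds

In this section constants may also depend on $\kappa$, and $S$ is large. Only two classes are used.

### 6.1 Hiding the cuts

Put $m=\lceil50\kappa\rceil$ and $K=\lfloor S/2\rfloor$. The first variable takes its values in $K$ consecutive *blocks*, each made of $m+1$ points numbered $0,\dots,m$. *Position* $u\in\{1,\dots,m\}$ lies between the points $u-1$ and $u$.

The other variables take their values in $\{1,\dots,S\}^{d-1}$. One of these combinations is reserved. The other $R=S^{d-1}-1$ are called *rows*.

Choose a hidden position $b_i$ uniformly and independently in each block $i$. Let $G^*$ cut between the blocks, at the hidden positions, and between all values of the other variables. Its size is at most $S$.

For each block $i$ and each row, independently draw an array $v\in\mathbb R_+^{(m+1)\times2}$ from a law $\Pi_{b_i}$, specified below. This array gives a weight to each point and class. Also put weight $100N$ on the first class at one point with the reserved combination. Let $W$ be the total weight, and let $P$ be the normalized distribution.

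Let $Q_b$ be the law of an array of counts obtained by drawing $v\sim\Pi_b$ and then independent Poisson variables with means $v$.

**Lemma 6.** *Suppose that some law $Q_0$ satisfies $\mathrm{TV}(Q_b^{\otimes R},Q_0^{\otimes R})\le1/50$ for all $b$. Then any procedure given $N$ instances has probability at most $0.21$ of returning a grid of size at most $\kappa S$ that cuts at least half of the hidden positions.*

*Proof.* Observe independent Poisson counts with the weights as means, and list the resulting instances in random order. With probability at least $0.99$ there are at least $N$ of them. Give the first $N$ to the procedure. This reproduces sampling from $P$ up to an event of probability $0.01$. Replace the output by the one-cell grid if the instances are too few or the output is too large.

The counts outside block $i$ are independent of $b_i$ and of the counts inside it. By the hypothesis, the joint law of $b_i$ and all the counts is within $1/25$ in total variation of the product of its two marginals. Therefore
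$$\Pr(b_i\text{ is cut})\le\frac{\mathbb E[\text{number of positions cut in block }i]}{m}+\frac1{25}.$$
Summing over $i$ gives at most $\kappa S/m+K/25\le K/10$. By Markov's inequality, half of the hidden positions are cut with probability at most $1/5$. □

To bound the loss of a grid from below, refine it by cutting between the blocks and between all values of the other variables. If $b_i$ is not cut, then in each row the two points adjacent to $b_i$ share a cell. These cells are distinct. By (1), the loss is at least the sum of the losses caused by merging these pairs of points.

Each construction below satisfies $\mathbb EW\le CN$, so $W\le CN$ with probability at least $0.99$. Each uses at most one further event, of probability at least $0.99$. The probability of success, averaged over $P$, is then at most $0.23$. Some fixed $P$ therefore has success probability less than $1/4$.

We need the following standard consequence of moment matching. Here $|v|$ is the sum of the entries of $v$, and $z!$ is the product of the factorials of the entries of $z$.

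**Lemma 7.** *Suppose that two laws of arrays with $|v|\le\rho$ have the same mixed moments up to degree $k$. Then their Poisson mixtures satisfy*
$$\mathrm{TV}(Q,Q')\le\sum_{j>k}\frac{((2m+3)\rho)^j}{j!}.$$
*If $\rho\le1$, they also satisfy $|Q(z)-Q'(z)|\le e\rho^{k+1}/z!$ for every array of counts $z$.*

*Proof.* Expand $Q(z)=\mathbb E[e^{-|v|}v^z]/z!$ in powers of $v$. The terms of degree at most $k$ cancel, so
$$|Q(z)-Q'(z)|\le\sum_{l\ge0:\ l+|z|>k}\frac{\rho^{\,l+|z|}}{l!\,z!}.$$
The second claim follows directly. The first follows by summing over $z$ with the multinomial theorem. □

### 6.2 Data grid models

*Proof of Theorem 2(ii).* As in [CDKS18], let $\nu_0$ be uniform on $\{-1,1\}$. Let $\nu_1$ give probabilities $1/8,3/4,1/8$ to $-2,0,2$. These laws have the same first three moments. Put
$$q=\min(1/2,\ N/S^d),\qquad\lambda=\min\big(N/S^d,\ c\,(q/S^{d-1})^{1/8}\big).$$

Define $\Pi_b$ as follows. With probability $q$, the array is *heavy*: all its entries equal $1$. Otherwise, choose a position $u$ uniformly. Draw $t$ from $\nu_1$ if $u=b$, and from $\nu_0$ if $u\ne b$. Give the class weights
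$$\lambda\,(3+t,\ 4)\ \text{ to each point before }u,\qquad\lambda\,(2,\ 3-t)\ \text{ to each point after }u.$$
The determinant of these two vectors is $\lambda^2(1-t^2)$. Their class distributions are thus equal if $u\ne b$, and different if $u=b$. Hence $P\in\mathcal P_S$ always. Also $\mathbb EW\le100N+CS^d(q+\lambda)\le CN$.

Define $Q_0$ by always drawing $t$ from $\nu_0$. The entries are affine in $t$, so Lemma 7 applies with $k=3$ to the arrays that are not heavy. It gives $|Q_b(z)-Q_0(z)|\le C\lambda^4/z!$. The heavy arrays give $Q_0(z)\ge qe^{-2(m+1)}/z!$. Consequently
$$\chi^2(Q_b\|Q_0)\le C\lambda^8/q,\qquad\chi^2(Q_b^{\otimes R}\|Q_0^{\otimes R})\le e^{CR\lambda^8/q}-1 .$$
Lemma 6 applies if the constant in $\lambda$ is small enough.

By Hoeffding's inequality, with probability at least $0.99$ every block $i$ has at least $R/(4m)$ rows that are not heavy and have $u=b_i$. If $b_i$ is not cut, each such row contributes at least $c\lambda/W$ to the loss. Missing half of the hidden positions therefore costs at least
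$$cKR\lambda/W\ge cS^d\lambda/N\ge c\min(1,r(N,S)).\qquad\square$$

### 6.3 Noise-free models

*Proof of the lower bound in Theorem 3(i).* Take $\kappa=1$, $N\le cS^{(d+1)/2}$ and $\lambda=N/S^d$. Under $\Pi_b$, choose one of the two classes uniformly. Each point before $b$ gets weight $\lambda$ on this class, and each point after $b$ gets weight $\lambda$ on the other class.

The first moments do not depend on $b$. Lemma 7 gives $\mathrm{TV}(Q_b^{\otimes R},Q_1^{\otimes R})\le CR\lambda^2\le1/50$, so Lemma 6 applies with $Q_0=Q_1$. Missing half of the hidden positions costs at least $KR\lambda\log2/W\ge c$. □

### 6.4 Arbitrary distributions

*Proof of the lower bound in Theorem 3(ii).* Take $\kappa=1$. Put $\xi=1/(8m(m+1))$, $k=\lceil d\log_2S\rceil+6$ and $\Delta=Ak^2$, where $A$ is a large constant.

Let $1=x_0<\dots<x_k=\Delta$ be the extremal points of the Chebyshev polynomial $T$ of degree $k$ on $[1,\Delta]$, normalized by $T(x_i)=(-1)^i$. Lagrange interpolation gives coefficients $a_i$, of sign $(-1)^i$, such that $\sum_ia_if(x_i)=f(0)$ for every polynomial $f$ of degree at most $k$. Thus $\sum_ia_i=1$ and, for $A$ large enough,
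$$\sum_i|a_i|=T(0)=\cosh\big(2k\operatorname{artanh}\Delta^{-1/2}\big)\le1+2\xi .$$

Let $\nu_1$ give mass $a_i/(2x_i)$ to each $x_i$ with $a_i>0$. Let $\nu_0$ give mass $|a_i|/(2x_i)$ to each $x_i$ with $a_i<0$. Put the remaining mass of each law at $0$. Their moments of orders $2,\dots,k+1$ agree. The mean of $\nu_1$ lies in $[1/2,1]$, and the mean of $\nu_0$ is at most $\xi/2$.

Let $\lambda=N/S^d\le c/k$. Under $\Pi_b$, choose a position $u$ and a class uniformly. Draw $t$ from $\nu_1$ if $u=b$, and from $\nu_0$ otherwise. Each point before $u$ gets weight $\lambda t$ on the chosen class, and each point after $u$ gets weight $\lambda t$ on the other class.

Every entry has mean $\lambda\,\mathbb Et/2$, which does not depend on $b$. The mixed moments of degrees $2,\dots,k$ do not depend on $b$ either. Apply Lemma 7 with $\rho=(m+1)\lambda\Delta$. For $c$ small enough, it gives $\mathrm{TV}(Q_b,Q_1)\le2^{-k}$. Since $R2^{-k}\le1/50$, Lemma 6 applies.

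We have $t\le\Delta=O(\log^2S)$ and $R\ge S-1$. By Hoeffding's inequality, with probability at least $0.99$, every block $i$ satisfies two bounds. The values of $t$ sum to at least $R/(4m)$ over the rows with $u=b_i$, and to at most $\xi R$ over the other rows. A grid $G$ missing half of the hidden positions then has
$$\mathcal L(G)\ge\frac{KR\lambda\log2}{4mW},\qquad\text{whereas}\qquad\mathcal L(G^*)\le\frac{(m+1)\xi KR\lambda\log2}{W}.$$
The difference is at least $KR\lambda\log2/(8mW)\ge c$. □

## 7 Role of the assumptions and of the criterion

### 7.1 Noise-free models

*Proof of the upper bound in Theorem 3(i).* Return any grid $G$ of size at most $S$ in which no cell contains instances of two classes. The grid $G^*$ is one such grid.

For the analysis, build the lattice of Section 2.3 and assume (E). Consider a further $\mathrm{Poisson}(N/4)$ of the instances. These are available with probability at least $0.99$ when $N\ge2M$.

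Fix a marking with at most $S-1$ gaps per axis. Let $U$ be the set of points with a coordinate in a marked gap, so that $P(U)\le d\delta$. For a cell $F$ of its lattice grid, let $t_F$ be $N/4$ times the second largest class mass in $F\setminus U$. The probability that none of the sets $F\setminus U$ shows two classes is at most
$$\prod_F\big(1-(1-e^{-t_F})^2\big)\le\exp\Big(-c\sum_F\min(t_F,t_F^2)\Big).$$
If $\sum_Ft_F\ge\delta N$, the Cauchy–Schwarz inequality bounds this by $\exp(-c\min(\delta N,\ \delta^2N^2/S^d))$.

There are at most $2^{d(M+1)}$ markings. When $N\ge\delta^{-C}S^{(d+1)/2}$, a union bound shows that, with probability at least $0.99$, the marking of $G$ has $\sum_Ft_F<\delta N$. By Lemma 1, some classifier constant on the cells of $G$ then has error at most $(4J+d)\delta$. Fano's inequality gives $\mathcal L(G)\le\varepsilon$ for small enough $\delta$. □

### 7.2 Arbitrary distributions

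*Proof of the upper bound in Theorem 3(ii).* We use [ADOS16, Lemma 2]. For a fixed accuracy and an alphabet of size $k$, it provides an entropy estimator from $n=\Theta(k/\log k)$ samples whose bias is at most that accuracy. Changing one sample changes this estimator by $O(n^{-0.9})$.

By Lemma 1 and (E), with $\delta$ small, some lattice grid of size at most $S$ is within $\varepsilon/2$ of the infimum. There are at most $2^{2dM}=e^{O(S)}$ such grids. For each one, estimate $H(\text{cell},Y)$ and $H(\text{cell})$ with bias at most $\varepsilon/16$, from $n=\Theta(S^d/\log S)$ further instances.

By McDiarmid's inequality, each estimate has error greater than $\varepsilon/8$ with probability $e^{-\Omega(n^{0.8})}$. Since $d\ge2$, we have $n^{0.8}/S\to\infty$, and all the estimates are simultaneously accurate with probability tending to one. Return the grid minimizing the difference of its two estimates. □

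### 7.3 The MODL criterion

For two classes, the MODL cost [Bou08, Chapter 1, formula 3] is a nonnegative prior term plus
$$N\log2+\sum_{\text{cells}}f,\qquad f=\log\Big((n+1)\binom n{n_1}2^{-n}\Big).$$
Here $n$ is the number of instances in the cell, and $n_1$ is the number in the first class. We have $|f|\le n\log2$. The one-cell grid has total cost at most $N\log2+3\log(N+1)$.

*Proof of Theorem 4.* Let the inputs lie in $\{1,\dots,S\}^2$, and put $h=\lceil N/S\rceil\le S/4$. Call $(i,j)$ *heavy* if $(i-j)\bmod S<h$, and *light* otherwise. The heavy points share probability $1/2$ equally and have fair classes. The light points share probability $1/2$ equally, and their class is the parity of $i+j$. Then $P\in\mathcal P_S$, and both marginals are uniform.

Two adjacent columns contain light points of opposite classes in at least $S/2$ rows, and symmetrically for two adjacent rows. Among any $l$ missing cuts on an axis, at least $l/2$ concern disjoint pairs of values. By (1), they cause a loss of at least $l\log2/(4S)$. A grid of loss less than $\varepsilon_0$ thus misses at most $6\varepsilon_0S$ cuts on each axis.

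Such a grid agrees with the finest grid outside a union of at most $12\varepsilon_0S$ rows and $12\varepsilon_0S$ columns. There are at most $4^S$ such unions. By Hoeffding's inequality, with probability at least $0.99$, each contains at most $24\varepsilon_0N+C\sqrt{SN}$ instances. Let $\Phi$ be the sum of $f$ over the finest grid. Every grid of loss less than $\varepsilon_0$ then has cost at least
$$N\log2+\Phi-C\varepsilon_0N-C\sqrt{SN}.\tag{5}$$

At a heavy point, $\mathbb E[f\mid n]$ is the KL divergence from $n$ fair labels to the uniform mixture of Bernoulli laws. It is nonnegative, and equals $\frac12\log(9/8)$ when $n=2$. There are at least $N$ heavy points, each with expected count in $[1/4,1/2]$. Together they contribute at least $c_1N$ to $\mathbb E\Phi$, for an absolute constant $c_1>0$.

At a light point, $f\ge-\binom n2\log2$. The light points therefore contribute at least $-N^2/S^2$.

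Replacing one instance changes $\Phi$ by $O(\log N)$. By McDiarmid's inequality, $\Phi\ge c_1N/2$ with probability at least $0.99$, provided $N$ is large and $N/S^2$ is small. If $\varepsilon_0$ and $S/N$ are also small enough, (5) is at least $N\log2+c_1N/4$. This exceeds the cost of the one-cell grid. □

## 8 Conclusion

The discretization of a data grid model can be learned from polynomially fewer instances than the model has cells, whatever the input distribution. For two numerical variables and a fixed small loss, the exact order is $S^{13/7}$. It is attained in polynomial time with twice as many intervals. The exponent $3/2$ suggested by the chessboard experiment is the minimax exponent for noise-free models. Without a model assumption, only a logarithmic saving remains. Better optimization of the MODL criterion cannot give the polynomial saving in general, since its exact optimum can fail with $cS^2$ instances.

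Algorithm 1 needs $S$ and does not have the optimal dependence on $\varepsilon$, while Algorithm 2 takes exponential time. We leave open whether the rate $S^{15/8}/N$ can be reached in polynomial time, whether the logarithmic factor in Theorem 2 is needed, and what the rates are for categorical variables.
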